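# A finite-error scaling law for every linear Hamiltonian model, with all rational exponents between the Heisenberg and standard quantum limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the evolution time needed to estimate a Hamiltonian depends on the error and on the available entanglement and feedback. The Hamiltonian is noiseless, finite-dimensional and linear in a vector of $m$ parameters with norm at most $E$. Ancillas, state preparation, measurement and classical adaptivity between runs are free. If a run may use $r$ parallel channels and $n$ control pulses, the optimal worst-case time for error $\delta\le E/5$ is $\delta^{-1}[1+E/(r(n+1)\delta)]^{\beta}$, up to factors that depend only on the model. The exponent $\beta$ is a rational number in $[0,1]$, and every such number occurs with three parameters. We give necessary and sufficient conditions for $\beta=0$ and for $\beta=1$. We also prove a bound independent of the Hilbert-space dimension. Under any restriction on control that is preserved by cutting a run in half, estimation takes at most $O(m^{5/2})$ times as long as discriminating the hardest $\delta$-separated pair, up to logarithms.

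## I. Introduction

A frequency can be estimated to error $\delta$ in time $T\sim1/\delta$. This is the Heisenberg limit, which improves on the standard quantum limit $T\sim1/\delta^2$ [1]. A general Hamiltonian parameter need not behave like a frequency, because a change of eigenvalues accumulates in time while a change of eigenvectors does not [2]. Feedback control restores the accumulation [3, 4], and control also underlies Heisenberg-limited learning of many-body Hamiltonians [5, 6]. It is therefore a basic question which models need control, and how much of it.

Kura and Ueda [7] formulated this question at finite error. A Hamiltonian $H_\theta$ is linear in $\theta\in\mathbb R^m$, and one procedure must reach error $\delta$ for every $\|\theta\|\le E$. For a fixed model they obtained time $O(E/\delta^2)$ with one uncontrolled channel. They obtained time $O(1/\delta)$ either with feedback or with $O(E/\delta)$ entangled channels. They concluded that feedback and entanglement are equivalent, and inferred that feedback is necessary when there are fewer channels.

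Later work identified an obstruction. Dutkiewicz, O'Brien and Schuster [6] proved that, with a bounded number of pulses, time $\Omega(1/\delta^2)$ is necessary if some parameter shift leaves the spectrum unchanged to first order. Related bounds appear in Refs. [8, 9]. O'Connor et al. [10] gave a criterion for this obstruction in terms of the quantum Fisher information (QFI) at a given parameter. These results do not determine the worst-case time of a model in which the obstruction is absent.

An example shows why the growth of the QFI at each fixed parameter cannot determine it. Consider four noninteracting spins with unknown $(x,y,z)$:
$$
H=x\sigma_3^{(1)}+z\sigma_3^{(2)}+\big[x\sigma_1^{(3)}+y\sigma_3^{(3)}\big]+\big[(x+y)\sigma_1^{(4)}+z\sigma_3^{(4)}\big].\tag{1}
$$
Take $z=1$ and $\delta\ll x\ll1$, and try to distinguish $y=\delta$ from $y=-\delta$ without control. The frequency of the fourth spin changes by about $x\delta$, which takes time $1/(x\delta)$ to detect. The axis of the third spin tilts by about $\delta/x$, which takes $(x/\delta)^2$ runs of length $1/x$ to detect. At $x=\sqrt\delta$, both methods take time $\delta^{-3/2}$. We shall prove that $\delta^{-3/2}$ is the optimal scaling for this model, although the QFI grows quadratically in time at every parameter and in every direction.

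In this article, we prove that every linear model obeys the law
$$
T\asymp\frac1\delta\left(1+\frac{E}{r(n+1)\,\delta}\right)^{\beta}\qquad(\delta\le E/5),\tag{2}
$$
where each run uses $r$ channels and at most $n$ pulses (Theorem 8). The constants and the rational exponent $\beta\in[0,1]$ depend only on the model. Let $V$ be the space of Hamiltonians of the model, and let $\mathcal C$ be the set of commutators $i[H,K]$ with $H\in V$ and $K$ Hermitian. Then
$$
\beta=1\iff V\cap\mathcal C\ne\{0\},\qquad \beta=0\iff V\cap\overline{\mathcal C}=\{0\}\tag{3}
$$
(Theorem 9). The set $\mathcal C$ need not be closed, and every intermediate rational exponent occurs (Theorem 10).

For many-body systems, constants that depend on the Hilbert-space dimension are unsatisfactory. We therefore also reduce estimation to two-point discrimination with an overhead of $m^{5/2}$ times logarithms, for every class of controls that is closed under halving a run (Theorem 6). With this overhead, pulses and entangled channels can replace each other in any task (Corollary 7). All results count evolution time only. We make no claim about gate complexity or classical computing time.

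Section II fixes the setting. Section III proves the lower bound, and Sec. IV constructs the procedures. Section V derives the law (2) and classifies its exponents. Section VI compares the results with earlier work.

## II. Preliminaries

### A. Hamiltonian model

As in Ref. [7], a model is an $m$-dimensional real space $V$ of traceless Hermitian operators on $\mathbb C^d$. We write $H_\theta=\sum_j\theta^jX_j$, where $X_1,\dots,X_m$ is an orthonormal basis of $V$ for the Hilbert–Schmidt (HS) inner product.

Unmarked norms are Euclidean norms of vectors or operator norms of operators. The diamond norm is $\|\cdot\|_\diamond$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on the model. The letter $C$ denotes a universal constant.

### B. Estimation procedure

In a *run* $\kappa$, each of $r$ copies of the system, called channels, is driven by $H_\theta$ for a time $t>0$. A known control may act jointly on the channels and on a finite-dimensional ancilla. It consists of finitely many instantaneous unitaries, called pulses, and possibly a piecewise continuous Hamiltonian. The run has cost $|\kappa|=rt$ and implements a unitary superoperator $\mathcal U^\kappa_\theta$.

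A *class* $\mathcal K$ is a nonempty set of runs such that cutting any of its members at the midpoint in time gives two members. Our main example is $\mathcal K_{r,n}$, the runs with $r$ channels, at most $n$ pulses and no control Hamiltonian. A bound on the control amplitude, a minimum spacing between pulses, or a restriction to single-site control also defines a class.

A *procedure* performs finitely many runs from a class. Each run starts from an arbitrary pure state, possibly entangled with a reference. Outputs may be stored and measured jointly at any stage, with finitely many outcomes. The next run and its input may depend on all earlier outcomes, but a stored output is never fed into another run. Thus classical adaptivity is always available, and "feedback" refers to control within a run. The procedure has time $T$ if its total cost is at most $T$ for every sequence of outcomes.

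A run of $\mathcal K_{r,n}$ can implement $r(n+1)$ parallel free evolutions at the same cost, by swapping $r$ fresh registers into the channels at each pulse [7].

### C. Success criterion

We require $\mathbb P[\|\theta^*-\theta\|>\delta]\le0.05$ for every $\|\theta\|\le E$, where $\theta^*$ is the output and $0<\delta\le E/5$. The infimum of the times of successful procedures is $T_{\mathcal K}(\delta,E)$. The subscript $r,n$ stands for $\mathcal K_{r,n}$.

## III. The two-point bound on Hamiltonian estimation

Define the *discrimination rate*
$$
\Gamma_{\mathcal K}(\theta,\theta')=\sup_{\kappa\in\mathcal K}\frac{\|\mathcal U^\kappa_{\theta'}-\mathcal U^\kappa_{\theta}\|_\diamond^2}{|\kappa|}.\tag{4}
$$
A standard fidelity argument shows that it limits every procedure.

**Theorem 1.** *For a procedure of time $T$ in a class $\mathcal K$, the outcome distributions at $\theta$ and $\theta'$ have total variation distance at most $\frac12\sqrt{T\,\Gamma_{\mathcal K}(\theta,\theta')}$.*

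*Proof.* Write $\Gamma=\Gamma_{\mathcal K}(\theta,\theta')$. We may assume $y=1-T\Gamma/4>0$. The two pure outputs of a run of cost $\tau\le T$ satisfy
$$|\langle\psi|\psi'\rangle|^2\ge1-\tau\Gamma/4\ge y^{\tau/T}.$$
Let $\sigma_h,\sigma_h'$ be the unnormalized stored states after a history $h$, and let $T_h$ be the time used. With $F(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1$, consider
$$\sum_hF(\sigma_h,\sigma_h')\,y^{-T_h/2T}.$$
It starts at $1$. It does not decrease in a run, by multiplicativity of $F$, or in a measurement, by monotonicity of $F$. The final probabilities therefore satisfy $\sum_h\sqrt{p_hp_h'}\ge\sqrt y$, so their total variation distance is at most $\sqrt{1-y}$. ∎

In particular, every pair in the search ball with $\|\theta-\theta'\|>2\delta$ gives
$$
T_{\mathcal K}(\delta,E)\ge3/\Gamma_{\mathcal K}(\theta,\theta').\tag{5}
$$

Next we show that channels and pulses enter the rate in the same way. Let $\mathcal U_\theta(t)$ be the free evolution of one channel, and put
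$$
u(t)=\|\mathcal U_{\theta'}(t)-\mathcal U_{\theta}(t)\|_\diamond,\qquad
\gamma_q(\theta,\theta')=\sup_{t>0}\frac{\min\{1,qu(t)\}^2}{qt}.\tag{6}
$$

**Lemma 2.** *If $q=r(n+1)$, then $\gamma_q/2\le\Gamma_{r,n}\le4\gamma_q$. Also $u(t)^2\le4\gamma_qt$ for all $t$.*

*Proof.* Assume $\theta\neq\theta'$. The definition and continuity give
$$
u(t)\le\sqrt{\gamma_qt/q}\qquad\text{for }t\le1/(q\gamma_q).\tag{7}
$$
Since $u$ is subadditive, $u(t)\le\gamma_qt+\sqrt{\gamma_qt/q}$ for all $t$. A run of cost $\tau$ contains at most $q$ single-channel evolutions, whose lengths $t_i$ sum to $\tau$. Its diamond distance is thus at most
$$\min\Big\{2,\sum_iu(t_i)\Big\}\le\min\{2,\gamma_q\tau+\sqrt{\gamma_q\tau}\}\le2\sqrt{\gamma_q\tau}.$$
This proves the upper bound, and the same calculation for a single evolution proves the last assertion.

For the lower bound, let $\alpha$ be the length of the shortest arc containing the spectrum of $e^{itH_\theta}e^{-itH_{\theta'}}$. For $q$ parallel copies, the diamond distance is $2\sin(\min\{q\alpha,\pi\}/2)$ [11]. The case $q=1$ gives $u(t)\le\alpha$. Hence the distance is at least $2\sin(1/2)\min\{1,qu(t)\}$, at cost $qt$. ∎

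To evaluate the rate, we must linearize the evolution at times much longer than $1/\|H_{\theta'}-H_\theta\|$. Put $v=\theta'-\theta$, and let $\mathcal D^\kappa_\theta v$ be the derivative of $\mathcal U^\kappa_\theta$ in the direction $v$. With suprema over runs of $\mathcal K$ of cost at most $\tau$, define
$$
u_\tau=\sup\|\mathcal U^\kappa_{\theta'}-\mathcal U^\kappa_\theta\|_\diamond,\quad
a_\tau=\sup\|\mathcal D^\kappa_\theta v\|_\diamond,\quad
R_\tau=\sup\|\mathcal U^\kappa_{\theta'}-\mathcal U^\kappa_\theta-\mathcal D^\kappa_\theta v\|_\diamond.
$$
Duhamel's formula gives $u_\tau\le2\|H_v\|\tau$ and $R_\tau\le2\|H_v\|^2\tau^2$. Cutting runs in half gives $u_{2\tau}\le2u_\tau$. The next lemma bounds the linearization error by the distinguishability of shorter runs.

**Lemma 3.** *In every class,*
$$
R_\tau\le\sum_{k\ge1}2^{k-1}u_{\tau/2^k}^2.\tag{8}
$$

*Proof.* Label the halves of a run by $1$ and $2$. Let a prime indicate $\theta'$, and let $\mathcal R$ denote the remainder in the definition of $R_\tau$. The product rule gives
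$$\mathcal R=\mathcal R_2\,\mathcal U_1+\mathcal U_2\mathcal R_1+(\mathcal U_2'-\mathcal U_2)(\mathcal U_1'-\mathcal U_1).$$
Thus $R_{2\tau}\le2R_\tau+u_\tau^2$. Iterate, and use $2^kR_{\tau/2^k}\to0$. ∎

The norm $\|\mathcal D_\theta^\kappa v\|_\diamond$ is the spectral width of the generator of the shift $v$. Its square $J^\kappa$ is the largest QFI of the run along the line $\theta+sv$. The Cramér–Rao bound suggests that $\max\{1,1/J^\kappa\}$ repetitions are needed, which corresponds to the rate
$$G=\sup_{\kappa\in\mathcal K}\frac{\min\{1,J^\kappa\}}{|\kappa|}.$$

For a fixed model there is a more explicit expression. Given Hermitian $H$ and $X$, choose an orthonormal eigenbasis of $H$. Let $X_{ij}$ be the entries of $X$ in this basis, and let $\omega_{ij}=|\lambda_i-\lambda_j|$ be the gaps of $H$. For $\xi>0$, set
$$
h_\xi(H,X)=\max_{i,j}\min\left\{|X_{ij}|,\ \frac{|X_{ij}|^2}{\xi\,\omega_{ij}}\right\},\tag{9}
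$$
where the second term is $+\infty$ if $\omega_{ij}=0$. A change of eigenbasis only mixes entries with equal gaps, so it changes $h_\xi$ by a factor of at most $d^2$.

**Theorem 4.** *Let $v=\theta'-\theta\ne0$.*

*(a) In every class, $\Gamma=\Gamma_{\mathcal K}(\theta,\theta')$ satisfies $G\le4\ell(\Gamma)^2\,\Gamma$ and $\Gamma\le64\,\ell(G)^2G$, where $\ell(\gamma)=1+\max\{0,\log_2(2\|H_v\|/\gamma)\}$.*

*(b) For every $q\ge1$, we have $\gamma_q(\theta,\theta')\asymp h_{1/q}(H_\theta,H_v)$, with constants depending only on $d$.*

The proof is given in Appendix A.

## IV. Time-efficient procedures for Hamiltonian estimation

### A. The many-channel scheme

We first attain the two-point bound up to a factor depending only on $d$. The error is halved repeatedly, as in Ref. [7], but it is measured by $\gamma_q$. Each stage uses only a bounded number of evolution times, selected from the spectrum of the current estimate.

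**Theorem 5.** *For all $q\ge1$ and $E,\gamma_0>0$, there is a procedure in $\mathcal K_{q,0}$ of time $\lesssim1/\gamma_0$ such that $\gamma_q(\theta^*,\theta)\le\gamma_0$ with probability at least $0.95$, for every $\|\theta\|\le E$. The constant depends only on $d$.*

*Proof.* **Spectral estimates.** The map $[H_\theta,\cdot]$ is Hermitian for the HS inner product. Let $\omega_\mu(\theta)$, $1\le\mu\le d^2$, be its eigenvalues in increasing order, with orthonormal eigenvectors $e_\mu(\theta)$. For a pair $\theta,\theta'$, put
$$w_{\mu\nu}=|\langle e_\mu(\theta),e_\nu(\theta')\rangle|,\qquad\Omega_{\mu\nu}=|\omega_\mu(\theta)-\omega_\nu(\theta')|.$$
Taking matrix elements between the two bases, and using equivalence of norms, gives
$$
u(t)\asymp\max_{\mu,\nu}w_{\mu\nu}|\sin(\Omega_{\mu\nu}t/2)|.\tag{10}
$$
At $t=1/\Omega_{\mu\nu}$, Lemma 2 gives $w_{\mu\nu}^2\Omega_{\mu\nu}\lesssim\gamma_q$. The matrix $(w_{\mu\nu}^2)$ is doubly stochastic, hence a mixture of permutation matrices. The increasing matching of two real sequences minimizes the sum of distances. Therefore
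$$
\sum_\mu|\omega_\mu(\theta)-\omega_\mu(\theta')|\le\sum_{\mu,\nu}w_{\mu\nu}^2\Omega_{\mu\nu}\le c_1\gamma_q(\theta,\theta')\tag{11}
$$
for a constant $c_1=c_1(d)$.

**Measurements in one stage.** Suppose that a known $\hat\theta$ satisfies $\gamma_q(\hat\theta,\theta)\le\gamma$. Put
$$
\eta=\min\Big\{\frac1{100},\frac1{4c_1}\Big\},\qquad t_*=\frac{\eta}{q\gamma},\qquad
t_{\mu\nu}=\min\Big\{t_*,\frac1{|\omega_\mu(\hat\theta)-\omega_\nu(\hat\theta)|}\Big\}.
$$
At each of these times $t$, we estimate $\mathcal U_\theta(t)$ to diamond error $\epsilon\sqrt{\gamma t/q}$. Here $\epsilon=\epsilon(d)$ is a small constant chosen below.

To do so, prepare $(|0\rangle|\phi\rangle^{\otimes q}+|1\rangle|\chi\rangle^{\otimes q})/\sqrt2$ for unit vectors $\phi,\chi$. Evolve it for time $t$, and apply $e^{itH_{\hat\theta}}$ to each channel as part of the measurement. The operator $2|1\rangle\langle0|\otimes(|\chi\rangle\langle\phi|)^{\otimes q}$ then has expectation $\zeta^q$, where
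$$\zeta=\langle\phi|W|\phi\rangle\langle\chi|W^\dagger|\chi\rangle,\qquad W=e^{itH_{\hat\theta}}e^{-itH_\theta}.$$
The real and imaginary parts of this operator are observables of norm $1$.

By (7), applied to $\hat\theta$ and $\theta$, we have $|\zeta-1|\le\sqrt{\gamma t/q}\le1/(10q)$. Hence $|\zeta^q-1|<0.11$, and $\zeta$ is the principal $q$th root of $\zeta^q$. This root is $(2/q)$-Lipschitz within distance $1/2$ of $1$. Let $\phi$ and $\chi$ range over $d^2$ fixed vectors whose projectors span the matrices. The numbers $\zeta$ then determine $W\otimes W^\dagger$, and thus $\mathcal U_\theta(t)$, linearly.

It therefore suffices to estimate each $\zeta^q$ to a small constant multiple of $\epsilon\sqrt{q\gamma t}$. By Hoeffding's inequality, failure probability $p$ requires $\lesssim\log(2/p)/(\epsilon^2q\gamma t)$ runs, each of cost $qt$. There are at most $d^4$ times, so the stage costs $\lesssim\log(2/p)/(\epsilon^2\gamma)$.

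**The new estimate.** Choose any $\theta'$ with $\gamma_q(\hat\theta,\theta')\le\gamma$ that agrees with all the estimates within their error bounds. If the measurements succeed, the true parameter is such a candidate. If there is no candidate, keep $\hat\theta$.

Assume success, and consider the pair $\theta,\theta'$. Fix $\mu,\nu$ and abbreviate $w=w_{\mu\nu}$, $\Omega=\Omega_{\mu\nu}$, $t=t_{\mu\nu}$. By (11), $\Omega$ differs from $|\omega_\mu(\hat\theta)-\omega_\nu(\hat\theta)|$ by at most $2c_1\gamma\le1/(2t_*)$. Thus $\Omega t\le3/2$, and $\Omega t\ge1/2$ if $t<t_*$. Since $u(t)\le2\epsilon\sqrt{\gamma t/q}$, Eq. (10) gives
$$w\,\Omega t\lesssim\epsilon\sqrt{\gamma t/q}.$$
For $s\le t$, bound $w|\sin(\Omega s/2)|$ by $w\Omega s$. For $t<s\le t_*$, bound it by $w\le2w\Omega t$. In both cases it is $\lesssim\epsilon\sqrt{\gamma s/q}$.

Hence $u(s)\lesssim\epsilon\sqrt{\gamma s/q}$ for all $s\le t_*$. Subadditivity gives $u(s)\lesssim\epsilon\gamma s$ for $s>t_*$. The ratio in (6) is at most $\min\{qu(s)^2/s,\ u(s)/s\}$, so $\gamma_q(\theta,\theta')\lesssim\epsilon\gamma$. We choose $\epsilon$ to make this at most $\gamma/2$.

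**Iteration.** Initially $\gamma_q(0,\theta)\le2E$. Choose $K\ge0$ with $2^K\gamma_0\ge2E$. Perform the stages $k=K,\dots,1$ with $\gamma=2^k\gamma_0$ and $p=0.05\cdot2^{-k}$. The total failure probability is at most $0.05$, and the time is $\lesssim\gamma_0^{-1}\sum_kk2^{-k}$. ∎

### B. A scheme independent of the dimension

Full tomography is too costly when $d$ is large. Lemma 3 offers an alternative. Once the remaining candidates agree on all short runs, runs twice as long depend almost linearly on the parameter. Their outputs can then be learned by regression in $m$ variables.

**Theorem 6.** *Let $\mathcal K$ be any class, let $\Theta\subset\mathbb R^m$ be bounded, and put $\Lambda=2\sup_{\theta,\theta'\in\Theta}\|H_\theta-H_{\theta'}\|$. Let $0<\Gamma_0\le\Lambda$, $0<p\le1/2$ and $L=\lceil2\log_2(4\Lambda/\Gamma_0)\rceil$. There is a procedure in $\mathcal K$ of time at most*
$$
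C\,m^{3/2}\big(m+\log(L/p)\big)\,L^2/\Gamma_0\tag{12}
$$
*such that $\Gamma_{\mathcal K}(\theta^*,\theta)\le\Gamma_0$ with probability at least $1-p$, for every $\theta\in\Theta$.*

*Proof.* Set
$$
\epsilon_L=\frac1{8\sqrt m\,(L+1)},\qquad\gamma=\frac{\Gamma_0\epsilon_L}4,\qquad\tau_j=2^{j-L}\frac{\epsilon_L^2}{\gamma},\qquad\epsilon_j=\sqrt{\gamma\tau_j}.
$$
The choice of $L$ gives $\Lambda^2\tau_0\le\gamma$. We construct sets $\Theta=S_0\supset S_1\supset\dots\supset S_L$ containing $\theta$, such that $u_{\tau_j}\le\epsilon_j$ for every pair in $S_j$. For $j=0$, this follows from $u_\tau\le\Lambda\tau$.

Given $S_{j-1}$, choose $\hat\theta\in S_{j-1}$ and linearize there. For any other point of $S_{j-1}$, each of the scales $\tau_0,\dots,\tau_{j-1}$ contributes at most $\epsilon_j^2/2$ to (8). The shorter scales together contribute at most $\tau_j\Lambda^2\tau_0/2\le\epsilon_j^2/2$. Therefore
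$$
R_{\tau_j}\le\frac{j+1}2\epsilon_j^2\le\frac{\epsilon_j}{16\sqrt m}=:b.\tag{13}
$$

Let $\mathcal F$ consist of the linear functionals
$$f(v)=\operatorname{Tr}\big[O\,(\mathcal D^\kappa_{\hat\theta}v\otimes\mathrm{id})(\psi)\big],$$
where $|\kappa|\le\tau_j$, $\psi$ is a pure state and $O$ is an observable with $\|O\|\le1$. The diamond norm of a Hermiticity-preserving map is attained on a pure state [12]. Hence $\|v\|_{\mathcal F}:=\sup_{f\in\mathcal F}|f(v)|$ equals $a_{\tau_j}$.

Perform the run $\kappa$ on $\psi$, measure $O$, and subtract its known mean at $\hat\theta$. The result lies in an interval of length $2$, and its mean is within $b$ of $f(\theta-\hat\theta)$. By Lemma 11 in Appendix B, $Cm(m+\log(L/p))/\epsilon_j^2$ such runs give a vector $\hat v$ with
$$\|\theta-\hat\theta-\hat v\|_{\mathcal F}\le2\sqrt m\,b+\epsilon_j/8=\epsilon_j/4,$$
except with probability $p/L$. Define
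$$S_j=\{\theta'\in S_{j-1}:\|\theta'-\hat\theta-\hat v\|_{\mathcal F}\le\epsilon_j/4\}.$$
Every pair in $S_j$ has $u_{\tau_j}\le\epsilon_j/2+2b\le\epsilon_j$, as required. If $S_j$ is empty, the procedure has failed and stops.

Each step costs at most $Cm(m+\log(L/p))/\gamma$, which gives (12). Output any $\theta^*\in S_L$. For $\tau\le\tau_L$, the pair $\theta,\theta^*$ satisfies $u_\tau^2/\tau\le2\gamma\le\Gamma_0$. For $\tau>\tau_L$, it satisfies $u_\tau\le\min\{2,\ 2\epsilon_L\tau/\tau_L\}$, so $u_\tau^2/\tau\le4\epsilon_L/\tau_L=\Gamma_0$. ∎

**Corollary 7.** *(a) Let $\Theta$ be the search ball, and let $\underline\Gamma(\delta)$ be the infimum of $\Gamma_{\mathcal K}$ over pairs in it at distance greater than $\delta$. For every class,*
$$
\frac3{\underline\Gamma(2\delta)}\le T_{\mathcal K}(\delta,E)\le\frac{Cm^{5/2}}{\underline\Gamma(\delta)}\log^3\frac{4\Lambda}{\underline\Gamma(\delta)}.
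$$

*(b) Let $\Theta$ be bounded, $r(n+1)=r'(n'+1)$, $T\ge1/\Lambda$ and $0<\eta\le1$. Every procedure of time $T$ in $\mathcal K_{r,n}$ can be simulated in $\mathcal K_{r',n'}$, within total variation distance $\eta$ for all $\theta\in\Theta$, in time $Cm^{5/2}\eta^{-2}\,T\log^3(2\Lambda T/\eta)$.*

*Proof.* For (a), use (5), and use Theorem 6 with $\Gamma_0=\underline\Gamma(\delta)/2$.

For (b), apply Theorem 6 in $\mathcal K_{r',n'}$ with $\Gamma_0=\eta^2/(8T)$ and $p=\eta/2$. On success, Lemma 2 gives $\Gamma_{r,n}(\theta^*,\theta)\le\eta^2/T$. Now sample classically from the outcome distribution of the given procedure at $\theta^*$. By Theorem 1, it is within $\eta/2$ of the distribution at $\theta$. ∎

## V. The exponent of a Hamiltonian model

### A. The scaling law

Define
$$
g(\xi)=\inf\{h_\xi(H_\theta,H_v):\ \|\theta\|\le1,\ \|v\|=1\},\tag{14}
$$
where the infimum also runs over eigenbases of $H_\theta$.

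**Theorem 8.** *For every model there is a rational $\beta\in[0,1]$ with $g(\xi)\asymp(1+\xi)^{-\beta}$. For all $r\ge1$, $n\ge0$ and $0<\delta\le E/5$,*
$$
T_{r,n}(\delta,E)\asymp\frac1\delta\left(1+\frac E{r(n+1)\delta}\right)^\beta,
$$
*with constants depending only on the model.*

*Proof.* The function $g$ is nonincreasing. In (14), some entry of $H_v$ has modulus at least $1/d$, and all gaps are at most $2$. Thus
$$\min\{1/d,\ 1/(2d^2\xi)\}\le g(\xi)\le1.$$
Being an orthonormal eigenbasis is a polynomial condition, so $g$ is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function of one variable is asymptotic at infinity to $c\,\xi^{-\beta}$, with $c>0$ and $\beta$ rational [13]. This proves the first assertion.

Put $q=r(n+1)$. Theorem 4(b) and homogeneity give, for $\|v\|=s$,
$$
\gamma_q(\theta,\theta+v)\asymp s\,h_{E/(qs)}(H_{\theta/E},H_{v/s}).\tag{15}
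$$
If $\|\theta\|\le E$ and $s>\delta$, the right side is at least $\delta\,g(E/q\delta)$. Apply Theorem 5 with $\gamma_0$ a small constant multiple of this number. The resulting procedure has error at most $\delta$ with probability at least $0.95$, and it can be implemented in $\mathcal K_{r,n}$. This proves the upper bound.

For the lower bound, put $E'=E-3\delta\ge2E/5$. By (15) with $E'$ in place of $E$, there are $\|\theta\|\le E'$ and $\|v\|=3\delta$ with $\gamma_q(\theta,\theta+v)\lesssim\delta\,g(E'/3q\delta)$. Both points lie in the search ball. Equation (5) and Lemma 2 finish the proof. ∎

### B. The two extreme exponents

Let $\mathcal C_H=\{i[H,K]:K=K^\dagger\}$, so that $\mathcal C=\bigcup_{H\in V}\mathcal C_H$. A Hermitian $X$ lies in $\mathcal C_H$ exactly when $X_{ij}=0$ whenever $\omega_{ij}=0$.

**Theorem 9.** *The exponent has the following properties.*

*(i) $\beta=0$ if and only if $V\cap\overline{\mathcal C}=\{0\}$.*

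*(ii) $\beta=1$ if and only if $V\cap\mathcal C\neq\{0\}$.*

*(iii) If $m\le2$, then $\beta\in\{0,1\}$.*

*(iv) If $m\ge d$, then $\beta=1$. If $m\le d/2$, then $\beta=0$ for almost every $m$-dimensional model.*

*Proof.* (i) As $\xi\to\infty$, $h_\xi(H,X)$ decreases to $\max\{|X_{ij}|:\omega_{ij}=0\}$, which is comparable to the HS distance from $X$ to $\mathcal C_H$. Exchanging infima gives
$$\inf_\xi g(\xi)\asymp\inf_{\|v\|=1}\operatorname{dist}(H_v,\mathcal C).$$
The left side is positive exactly when $\beta=0$. Since $\mathcal C$ is a cone and the unit sphere is compact, the right side is positive exactly when $V\cap\overline{\mathcal C}=\{0\}$.

(ii) If $0\ne X\in V\cap\mathcal C_H$ with $H\in V$, then $h_\xi(H,X)\lesssim1/\xi$, so $\beta=1$.

Conversely, suppose $\beta=1$. For some $c$ and all large $\xi$, there are $H$, $X$ and an eigenbasis in (14) with $h_\xi(H,X)\le c/\xi$. Each entry then satisfies $|X_{ij}|\le c/\xi$ or $|X_{ij}|^2\le c\,\omega_{ij}$. Let $\xi\to\infty$ along a sequence on which $H$, $X$ and the eigenbasis converge. In the limit, $X$ has HS norm $1$ and $|X_{ij}|^2\le c\,\omega_{ij}$ for all $i,j$. Hence $X\in\mathcal C_H$.

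(iii) For $m=1$, a common eigenbasis gives $\beta=0$. For $m=2$, put $H(\varphi)=X_1\cos\varphi+X_2\sin\varphi$. By Rellich's theorem [14], its eigenvalues and an orthonormal eigenbasis can be chosen analytic in $\varphi\in\mathbb R$. Differentiating the eigenvalue equation shows that $\dot H_{ii}=\dot\lambda_i$, and that $\dot H_{ij}=0$ if $i\ne j$ and $\omega_{ij}=0$. Therefore
$$\operatorname{dist}(\alpha_1H+\alpha_2\dot H,\ \mathcal C_H)^2=\sum_i(\alpha_1\lambda_i+\alpha_2\dot\lambda_i)^2.$$
The operators $H,\dot H$ form an orthonormal basis of $V$. The right side attains its minimum over $\varphi\in[0,2\pi]$ and unit vectors $\alpha$. A positive minimum gives case (i), and a zero minimum gives case (ii).

(iv) Choose $H\in V$ with the largest number of distinct eigenvalues. For every spectral projector $P$ of $H$ and every $X\in V$, the operator $PXP$ is a multiple of $P$. Otherwise $H+sX$ would have more distinct eigenvalues for small $s\neq0$. Thus $X\mapsto\sum_PPXP$ has rank at most $d-1$ on $V$. If $m\ge d$, its kernel contains a nonzero element, which lies in $\mathcal C_H$.

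For the generic statement, let $Z$ be the set of traceless Hermitian pairs $(H,X)$ for which some orthonormal basis makes $H$ diagonal and gives $X$ zero diagonal. This set is semialgebraic. Bases modulo phases have dimension $d^2-d$, so
$$\dim Z\le(d^2-d)+(d-1)+(d^2-d).$$
Its codimension is therefore at least $d-1$.

If $\beta>0$, some nonzero $X\in V$ is a limit of commutators $i[H_k,K_k]$ with $H_k\in V$ of unit norm. Passing to convergent $H_k$ and eigenbases gives $(H,X)\in Z$ with $0\ne H\in V$. These two operators are orthogonal, hence independent.

Now let $(X_1,\dots,X_m)$ range over all tuples of traceless Hermitian operators. For fixed independent unit vectors $\theta,v$, the linear map from tuples to $(H_\theta,H_v)$ is onto. The preimage of $Z$ thus has codimension at least $d-1$. The pairs $(\theta,v)$ form a set of dimension $2m-2$. If $2m-2<d-1$, the union of these preimages is semialgebraic of positive codimension, and so has measure zero. ∎

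### C. Intermediate exponents

**Theorem 10.** *Every rational number in $[0,1]$ is the exponent of a model with three parameters. The four-spin model (1) has $\beta=1/2$.*

A commuting model has $\beta=0$, and the full qubit model has $\beta=1$. For integers $k,l\ge1$, Appendix C proves that the following model has $\beta=l/(k+l)$:
$$
H_{(x,y,z)}=x\sigma_3\ \oplus\ z\sigma_3\ \oplus\ \begin{pmatrix}yI_k&B\\B^{\mathsf T}&-yI_k\end{pmatrix}\ \oplus\ (zD+xP+yQ).\tag{16}
$$
Here $B=xI_k+zN_k$, where $N_k$ has ones on the superdiagonal and zeros elsewhere. The last block acts on sites $0,\dots,l$, with
$$
D=\operatorname{diag}(l,l-2,\dots,-l),\qquad P=\sum_{j<l}\big(|j\rangle\langle j+1|+\mathrm{h.c.}\big),\qquad Q=|0\rangle\langle l|+|l\rangle\langle0|.
$$
We call the third block the chain and the fourth the ring. For $z=1$, $y=0$ and small $x$, the chain has two edge states split by about $x^k$. The levels of the ring respond to $y$ with slope about $x^l$. The exponent results from the competition between these two ways of detecting $y$.

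## VI. Comparison with previous results

### A. Sequential and parallel schemes

For a fixed model, Theorem 8 shows that the one-channel bound $O(E/\delta^2)$ of Ref. [7] is optimal exactly when $\beta=1$. The inference that Heisenberg scaling without feedback needs order $E/\delta$ channels is correct exactly when $\beta>0$. It fails for almost every model with $m\le d/2$, where one uncontrolled channel suffices. Our procedure does choose its evolution times adaptively, whereas the many-channel scheme of Ref. [7] adapts only its measurements.

Sequential and parallel strategies were known to be equivalent for discriminating two unitaries [11, 15] and for group-covariant estimation [16]. They also have the same query complexity for full unitary tomography [17, 18]. Theorem 8 gives the equivalence for every linear model and every finite budget $r(n+1)$, up to model-dependent constants. Corollary 7(b) extends it to arbitrary tasks with a dimension-independent overhead.

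### B. Obstructions to Heisenberg scaling

The "if" direction of Theorem 9(ii) is essentially the spectral obstruction of Ref. [6]. A lower bound of order $1/(n\delta^2)$ with $n$ pulses appears in Ref. [8]. The count behind $m\ge d$ appears, for a nondegenerate Hamiltonian, in Ref. [10].

Theorem 9(ii) shows that this obstruction is the only cause of the standard quantum limit in the present setting. Theorem 10 shows that its absence does not imply Heisenberg scaling. Indeed, if $0<\beta<1$, then no nonzero $H_v$ lies in any $\mathcal C_{H_\theta}$. The QFI therefore grows as $t^2$ at every parameter and in every direction, while the optimal uncontrolled time at fixed $E$ is of order $\delta^{-1-\beta}$.

### C. Estimation and discrimination

Two-point testing determines many classical minimax rates [19]. In Hamiltonian estimation there is the additional difficulty that different pairs call for different experiments. Theorem 6 overcomes it by combining Lemma 3 with optimal experimental design [20], in the form used for misspecified linear bandits [21]. The dyadic argument of Lemma 3 is of the kind used in the sewing lemma [22].

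Together with Theorem 4(a), this shows that the Cramér–Rao bound with at least one repetition, the principle behind the lower bound of Ref. [7], determines the finite-error time up to a polynomial in $m$, logarithms and a factor of two in $\delta$. It must be evaluated at the worst parameter and direction for the given $\delta$.

Some power of $m$ is unavoidable in Theorem 6. Any two of the Hamiltonians $|j\rangle\langle j|-I/d$ can be distinguished in constant time. They lie in a model with $m=d-1$, and identifying $j$ takes time $\Omega(\sqrt d)$ even with arbitrary control [23].

## VII. Conclusion

For a fixed noiseless linear model, one rational number determines how the optimal time depends on the error, the search radius, the number of channels and the number of pulses. Its extreme values are characterized by a cone of commutators and by the closure of that cone. All rational values in between occur.

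The constants in the scaling law depend on the model, so the law does not determine the prefactor in $m$ and $d$ studied in Ref. [7]. Theorem 6 controls that prefactor only up to $m^{5/2}$ and logarithms. We do not know the optimal power of $m$ in that theorem.

## Appendix A: The proof of Theorem 4

For a nonnegative function $\mathsf u$ on $(0,\infty)$, write $[\mathsf u]=\sup_\tau\min\{1,\mathsf u(\tau)\}^2/\tau$. Consider two such functions $\mathsf u,\mathsf a$ with $\mathsf u(\tau)=O(\tau)$. Suppose that numbers $\gamma>0$ and $\ell\ge1$ satisfy the following condition:

$(\ast)$ If $\tau\le1/\gamma$ and $\mathsf u(s)^2\le\gamma s$ for all $s\le\tau/2$, then $|\mathsf u(\tau)-\mathsf a(\tau)|\le\ell\gamma\tau$.

We claim that
$$
[\mathsf u]\le\gamma\ \Rightarrow\ [\mathsf a]\le4\ell^2\gamma,\qquad\quad[\mathsf a]\le\gamma/4\ \Rightarrow\ [\mathsf u]\le4\ell^2\gamma.\tag{A1}
$$

In the first case, $\mathsf u(\tau)\le\sqrt{\gamma\tau}$ for $\tau<1/\gamma$. Condition $(\ast)$ gives $\mathsf a(\tau)\le(1+\ell)\sqrt{\gamma\tau}$ there. For larger $\tau$, the ratio defining $[\mathsf a]$ is at most $\gamma$.

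In the second case, put $\tau_1=1/(4\ell^2\gamma)$. For $\tau\le\tau_1$, both $\mathsf a(\tau)$ and $\ell\gamma\tau$ are at most $\frac12\sqrt{\gamma\tau}$. The inequality $\mathsf u(\tau)\le\sqrt{\gamma\tau}$ holds on some interval $(0,\tau']$, since $\mathsf u(\tau)=O(\tau)$. By $(\ast)$, it extends to $(0,\min\{2\tau',\tau_1\}]$, and by induction to $(0,\tau_1]$. For larger $\tau$, the ratio is at most $1/\tau_1$. This proves (A1).

**Part (a).** Take $\mathsf u(\tau)=u_\tau$ and $\mathsf a(\tau)=a_\tau$. Then $[\mathsf a]=G$ and $\Gamma/4\le[\mathsf u]\le\Gamma$. Under the hypothesis of $(\ast)$, Lemma 3 and $u_s\le2\|H_v\|s$ give
$$
|u_\tau-a_\tau|\le R_\tau\le\frac{\gamma\tau}2\sum_{k\ge1}\min\Big\{1,\Big(\frac{2\|H_v\|}\gamma\Big)^22^{-k}\Big\}\le\ell(\gamma)\gamma\tau.
$$
Apply (A1) with $\gamma=\Gamma$ and with $\gamma=4G$.

**Part (b).** Let $u_t,a_t,R_t$ refer to $\mathcal K_{1,0}$. Equation (10), whose derivation uses only linear algebra, gives
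$$u_t\asymp\max_{\mu,\nu}\phi_{\mu\nu}(t),\qquad\phi_{\mu\nu}(t)=w_{\mu\nu}\min\{1,\Omega_{\mu\nu}t\}.$$
Along the times $s=t/2^k$, the numbers $\phi_{\mu\nu}(s)^2/s$ form at most two geometric progressions, of ratios $2$ and $1/2$. Their sum is at most four times their maximum. Summing over $\mu,\nu$ in Lemma 3 gives
$$
R_t\lesssim t\sup_{s\le t/2}u_s^2/s.\tag{A2}
$$

Now take $\mathsf u(\tau)=qu_{\tau/q}$ and $\mathsf a(\tau)=qa_{\tau/q}$, so that $[\mathsf u]=\gamma_q$. The hypothesis of $(\ast)$ gives $u_s^2/s\le\gamma/q$ for $s\le\tau/2q$. By (A2), $|\mathsf u(\tau)-\mathsf a(\tau)|\lesssim\gamma\tau/q$. Thus $(\ast)$ holds for every $\gamma$, with $\ell$ depending only on $d$, and (A1) gives $\gamma_q\asymp[\mathsf a]$.

It remains to compute $[\mathsf a]$. With $H=H_\theta$ and $X=H_v$, the generator of the shift is $A_t=\int_0^te^{isH}Xe^{-isH}ds$. It is traceless, so its spectral width lies between $\|A_t\|$ and $2\|A_t\|$. Its entries have modulus $|X_{ij}|\,|2\sin(\omega_{ij}t/2)/\omega_{ij}|$. Hence
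$$a_t\asymp\max_{i,j}|X_{ij}|\min\{t,1/\omega_{ij}\}.$$
For an entry of modulus $c>0$ and gap $\omega$,
$$\sup_{t>0}\frac{\min\{1,\ qc\min\{t,1/\omega\}\}^2}{qt}=\min\{c,\ qc^2/\omega\},$$
with the supremum attained at $t=\min\{1/(qc),1/\omega\}$. Maximizing over entries gives $[\mathsf a]\asymp h_{1/q}(H,X)$. ∎

## Appendix B: Regression with a bounded bias

The following lemma is a version of a standard result [20, 21]. We include a proof for completeness.

**Lemma 11.** *Let $\mathcal F$ be a bounded set of linear functionals on $\mathbb R^m$, and let $v$ be unknown. Suppose that, for each $f\in\mathcal F$, one can draw independent samples that lie in an interval of length $2$ and have mean within $b$ of $f(v)$. For $0<\epsilon\le1$, at most $Cm(m+\log(1/p))/\epsilon^2$ samples give $\hat v$ with $\|\hat v-v\|_{\mathcal F}\le2\sqrt m\,b+\epsilon$, with probability at least $1-p$.*

*Proof.* After passing to a quotient, we may assume that $\mathcal F$ spans the dual space. For $N\ge2m$, choose $f_1,\dots,f_N\in\mathcal F$, with repetitions allowed, so that $M=\sum_if_if_i^{\mathsf T}$ has determinant within a factor $1+m/N$ of the supremum.

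The numbers $f_i^{\mathsf T}M^{-1}f_i$ sum to $m$, so one of them is at most $m/N$. Replacing that $f_i$ by any $f\in\mathcal F$ multiplies the determinant by
$$(1+f^{\mathsf T}M^{-1}f)(1-f_i^{\mathsf T}M^{-1}f_i)+(f^{\mathsf T}M^{-1}f_i)^2.$$
This factor is at most $1+m/N$, so $f^{\mathsf T}M^{-1}f\le4m/N$. By the Cauchy–Schwarz inequality,
$$
\|w\|_{\mathcal F}^2\le\frac{4m}N\sum_if_i(w)^2\qquad\text{for all }w.\tag{B1}
$$

Draw one sample for each $f_i$, and let $\hat v$ be the least-squares estimate. The vector $(f_i(\hat v-v))_i$ equals $\Pi(\mathbf b+\mathbf z)$. Here $\Pi$ is an orthogonal projector of rank $m$, the bias satisfies $\|\mathbf b\|\le\sqrt N\,b$, and $\mathbf z$ is the centered noise.

For a unit vector $e$, Hoeffding's inequality gives $\mathbb P[\langle e,\mathbf z\rangle>s]\le e^{-s^2/2}$. The unit sphere in the range of $\Pi$ has a $1/2$-net of at most $5^m$ points. Hence $\|\Pi\mathbf z\|^2\le8(m\ln5+\ln(1/p))$ with probability at least $1-p$. Equation (B1) now gives
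$$\|\hat v-v\|_{\mathcal F}\le2\sqrt m\,b+\sqrt{32m\big(m\ln5+\ln(1/p)\big)/N}.$$
Choosing $N$ to make the last term at most $\epsilon$ proves the lemma. ∎

## Appendix C: The proof of Theorem 10

Put $\beta=l/(k+l)$. We show that the model (16) has $g(\xi)\asymp\xi^{-\beta}$ for large $\xi$. We use the Euclidean norm of $(x,y,z)$, and eigenbases that respect the blocks. Both choices change $g$ only by constant factors. Let $Y=H_{(0,1,0)}$.

A singular value decomposition of $B$ splits the chain into two-level blocks $y\sigma_3+s_j\sigma_1$. On each of them, $Y$ acts as $\sigma_3$. Let $s$ be the smallest singular value. For $x\neq0$ we have $B^{-1}=\sum_{j<k}(-z)^jx^{-j-1}N_k^j$, and $s=0$ for $x=0$. Therefore
$$
s\asymp|x|^k\qquad\text{if }|x|\le1\text{ and }1/2\le|z|\le1.\tag{C1}
$$

**Upper bound on $g$.** Take $(x,y,z)=(\xi^{-1/(k+l)},0,1/2)$ and the direction $Y$. The first two blocks contribute nothing to $h_\xi$. In the chain, $Y$ has zero diagonal and connects only levels with gap $2s_j$. By (C1), the chain contributes $\lesssim1/(\xi x^k)=\xi^{-\beta}$.

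For large $\xi$, the eigenvalues $\lambda_i$ of the ring Hamiltonian $H_{\rm ring}$ are separated by at least $1/2$. Its off-diagonal entries therefore contribute $\lesssim1/\xi$. Since $H_{\rm ring}$ is tridiagonal at $y=0$, the diagonal entries of $Q$ in its eigenbasis satisfy
$$
\sum_i\lambda_i^jQ_{ii}=2\langle0|H_{\rm ring}^j|l\rangle=\begin{cases}0,&0\le j<l,\\2x^l,&j=l.\end{cases}
$$
This Vandermonde system has a uniformly bounded inverse, so $|Q_{ii}|\lesssim x^l=\xi^{-\beta}$. Hence $g(\xi)\lesssim\xi^{-\beta}$.

**Reduction of the lower bound to one direction.** Let $v=(v_x,v_y,v_z)$ be a unit vector. The first two blocks give $h_\xi(H,H_v)\gtrsim|v_x|+|v_z|$. The function $c\mapsto\min\{c,c^2/w\}$ is $2$-Lipschitz on $c\ge0$ for every $w$. Consequently
$$h_\xi(H,H_v)\gtrsim h_\xi(H,v_yY)+|v_x|+|v_z|\gtrsim h_\xi(H,Y).$$
For the last step, either $|v_y|\ge1/2$, or $|v_x|+|v_z|\ge1/2$ while $h_\xi(H,Y)\lesssim1$. Shrinking $H$ cannot decrease $h_\xi$, so we may also assume $x^2+y^2+z^2=1$.

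**Lower bound on $g$.** On the chain, $\operatorname{Tr}(HY)=2ky$. On the ring, $\operatorname{Tr}(H_{\rm ring}^lQ)=2x^l+O(|y|)$. Both traces are combinations of diagonal entries of $Y$ with bounded coefficients. Therefore
$$h_\xi(H,Y)\gtrsim|x|^l+|y|.$$
This suffices unless $|x|^l+|y|\le\xi^{-\beta}$. In that case $|z|\ge1/2$ for large $\xi$, and (C1) gives $s\lesssim\xi^{\beta-1}$.

Consider the two-level block $y\sigma_3+s\sigma_1$. If $|y|\ge s$, it has an eigenbasis in which a diagonal entry of $\sigma_3$ has modulus at least $1/\sqrt2$. If $|y|<s$, the off-diagonal entry has modulus at least $1/\sqrt2$, and the gap is at most $2\sqrt2\,s$. In either case,
$$h_\xi(H,Y)\gtrsim\min\{1,1/(\xi s)\}\gtrsim\xi^{-\beta}.$$
This proves that (16) has exponent $l/(k+l)$.

**Four spins.** For $k=l=1$, the four blocks of (16) are the single-spin Hamiltonians in (1). In a product eigenbasis of (1), the off-diagonal entries of $H_v$ and their gaps are those of the individual spins. The diagonal entries are $\pm c_1\pm c_2\pm c_3\pm c_4$, where $\pm c_i$ are the diagonal entries for spin $i$. Thus $h_\xi$ differs from that of the direct sum by a factor of at most $4$, and the model (1) has $\beta=1/2$. ∎
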